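\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Comp}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\clean}{\mathcal{E}}
\newcommand{\hm}{\hat{\mu}}
\newcommand{\eps}{\varepsilon}

\title{\bf Incentivized Lipschitz Bandits with Arbitrarily Inflated Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A principal who pays myopic agents to explore receives inflated feedback from them. Existing guarantees assume that the inflation is at most $\ell$ times the payment, and they deteriorate polynomially in $\ell$. We show that this assumption can be removed. Even if an adaptive adversary raises every paid report to any value on the rating scale, a simple rule achieves expected regret and compensation $\tilde O(\sqrt{KT})$ with $K$ arms, and $\tilde O(T^{(d+1)/(d+2)})$ on metric spaces of covering dimension $d$, with or without contexts. These are the minimax regret rates for honest feedback. The rule caps the pulls of a paid arm by a geometric mean of its own unpaid pulls and the pulls of the top-rated arm. Confidence bounds alone cannot give this result: already with two arms, every algorithm has regret $\Omega(T^{2/3})$ with probability $\Omega(T^{-1/3})$ on some instance. On continuous spaces with non-degenerate noise, a second algorithm attains the zooming rate for both regret and compensation against the same adversary. We show that the noise condition cannot be dropped.
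\end{abstract}

\section{Introduction}\label{sec:intro}
In a multi-armed bandit problem, a learner must try arms that look inferior in order to find the best one. On a review platform, the learner (the \emph{principal}) does not pull the arms itself. Customers (the \emph{agents}) do, and each prefers the product with the highest average rating. The principal can obtain a pull of another product by paying the difference in ratings \cite{wang}.

Payment changes the feedback, because customers who receive a coupon tend to leave better reviews. Liu et al.\ \cite{liu} formalized this effect as \emph{reward drift}. Chakraborty, Rege, Monteleoni and Chen \cite{source} carried the model to metric spaces of arms. Both papers assume that the drift is an $\ell$-Lipschitz function of the payment. Under the upper confidence bound (UCB) rule, a payment is at most one confidence radius, so the bias is $O(\ell)$ confidence radii and the usual analysis survives. The resulting regret bound for $K$ arms is $O((1+\ell)\sqrt{KT\log T})$.

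This argument needs small payments to cause small distortions. It fails if a token gift can earn an extra star, or if a seller chooses what its sponsored reviewers write. In that case a worthless arm can be held just below the top rating. Every pull of it is then paid, the principal never sees an honest report on it, and it resembles an optimal arm that has been unlucky. We therefore ask: \emph{how much does reward drift cost if paid agents may inflate their reports arbitrarily?}

\medskip\noindent\textbf{Contributions.} In worst-case expected regret, it costs at most a polylogarithmic factor.
\textbf{(1)} With $K$ arms we obtain regret and compensation $O(\sqrt{KT}\log^{3/2}T)$ against arbitrary inflation on the scale $[0,1]$ (Theorem~\ref{thm:finite}). Incentivized UCB has linear regret in this setting.
\textbf{(2)} We obtain the rate $\tilde O(T^{(d+1)/(d+2)})$ for stochastic and contextual Lipschitz bandits (Theorems~\ref{thm:lip} and~\ref{thm:ctx}). Thus the rates in both theorems of \cite{source} hold without continuity or monotonicity of the drift.
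\textbf{(3)} It is asked in \cite{source} whether adaptive discretization can improve regret on favorable instances while compensation stays sublinear. For continuous spaces with non-degenerate noise and reports in $[0,1]$, the answer is yes, even under arbitrary inflation. Both quantities are $\tilde O(T^{(d_z+1)/(d_z+2)})$, where $d_z$ is the zooming dimension (Theorem~\ref{thm:zoom}).
\textbf{(4)} We prove that several natural strengthenings are impossible (Theorem~\ref{thm:lower}). All proofs are in the appendix.

\medskip\noindent\textbf{Related Work.} Incentivized exploration began with Bayesian models based on information \cite{kremer} and on payments \cite{frazier}. We use the prior-free model of Wang and Huang \cite{wang}. The closest works are \cite{liu}, its non-stationary version \cite{nonstat}, and \cite{source}, all of which assume Lipschitz drift. Liu et al.\ compare the sensitivity of several algorithms to $\ell$ and note that lower bounds specific to drift are unknown.

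For bandits with adversarial corruptions \cite{lykouris,gupta,kang}, or with arms that strategically raise their rewards \cite{fengxu}, the adversary has a budget and the regret bounds grow with it. Our adversary has no budget. Rangi et al.\ \cite{rangi} handle unlimited corruption by letting the learner verify any pull it chooses. Our principal can obtain an honest report only on an arm that currently has the top rating.

We borrow several ideas. Uniform discretization and zooming come from \cite{kleinberg,ksu}, and our second algorithm follows the phased elimination scheme of \cite{blin}. Forcing about $\sqrt t$ pulls of each arm is a familiar device \cite{garivier}; our rule reduces to it for an arm with no unpaid pulls. Martingale arguments are used in \cite{banihashem} to show that greedy agents can abandon the best arm. The observation that many near-optimal arms give greedy play many chances to succeed appears in \cite{bayati}.

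\section{Preliminaries}
\noindent\textbf{Stochastic Bandits.} There are $T\ge2$ rounds and a set $A$ of arms. Pulling $a_t$ in round $t$ produces a fresh reward $\rho_t\in[0,1]$ from that arm's distribution, which has mean $\mu(a_t)$. Let $\mu^*=\sup_a\mu(a)$ and $\Delta(a)=\mu^*-\mu(a)$. The regret is $\Reg_T=\sum_{t\le T}\Delta(a_t)$.

\medskip\noindent\textbf{Incentivized Exploration.} The principal and later agents observe a \emph{report} $r_t$ in place of $\rho_t$. An arm is \emph{listed} once it has been pulled. For a listed arm $a$, let $N_t(a)$ be its number of pulls before round $t$, and let its \emph{rating} $\hm_t(a)$ be the average of its reports. The agent's own choice is a \emph{leader} $g_t$, that is, a listed arm with the highest rating $\theta_t=\hm_t(g_t)$. To have a listed arm $a_t$ pulled, the principal pays
\[
\kappa_t=\theta_t-\hm_t(a_t).
\]
As in \cite{wang}, the first pull of an arm costs a constant, which we take to be $\kappa_t=1$. The total compensation is $\Comp_T=\sum_{t\le T}\kappa_t$.

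\begin{assumption}[Arbitrary inflation]\label{as:drift}
There is a number $B\ge1$ such that $\rho_t\le r_t\le B$ in every round. If $\kappa_t=0$, then $r_t=\rho_t$.
\end{assumption}

Subject to this, an adversary chooses $r_t$. It knows the instance, the algorithm, the history and $\rho_t$, but not future rewards. The main case is $B=1$, where reports and rewards share a scale.

In \cite{liu,source}, $r_t=\rho_t+\gamma_t(\kappa_t)$ with $\gamma_t$ non-decreasing, $\ell$-Lipschitz and zero at zero. If such reports are truncated to $[0,1]$, Assumption~\ref{as:drift} holds with $B=1$ for every $\ell$. Without truncation it holds with $B=1+\ell$ whenever payments are at most $1$, as they are in Algorithm~\ref{alg:gm}. That algorithm does not need to know $B$.

\section{Problem Formulations}
\noindent\textbf{Stochastic Rewards.} The arms form a metric space $(A,\Phi)$, and $|\mu(a)-\mu(a')|\le L\,\Phi(a,a')$ for a known $L\ge1$. We say that $A$ has covering dimension $d$, with constant $\lambda$, if for each $\psi\in(0,1]$ it can be partitioned into at most $\lambda\psi^{-d}$ cells of diameter at most $\psi$. A $\psi$-\emph{mesh} $A_0$ consists of one arm from each cell.

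\medskip\noindent\textbf{Contextual Information.} Round $t$ begins with a context $x_t$ from a metric space $(X,\Phi_X)$. The context sequence is arbitrary and unknown, but fixed in advance. The mean reward is $\nu(a_t,x_t)$, where $\nu$ is $L$-Lipschitz for the sum of the two metrics. The regret is $\sum_t[\sup_a\nu(a,x_t)-\nu(a_t,x_t)]$. We put $d=d_a+d_x$, the sum of the covering dimensions of $A$ and $X$. As in \cite{source}, ratings are kept separately for each cell of contexts, and an agent consults those of its own cell.

\section{Incentivized Exploration with Uniform Discretization}
\noindent\textbf{Stochastic Rewards.} Algorithm~\ref{alg:gm} first lists every arm of a finite set $A_0$. Each later round is either \emph{sponsored}, meaning that the principal selects an arm and pays for it, or \emph{organic}, meaning that the agent pulls the leader unpaid. Let $M_t(a)$ be one plus the number of organic pulls of $a$ before round $t$, and let $O_t(a)$ be the sum of their reports. With $W=\sqrt{3\log T}>1$, define
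\begin{equation}\label{eq:indices}
U_t(a)=\min\Big\{1,\ \frac{1+O_t(a)}{M_t(a)}+\frac{W}{\sqrt{M_t(a)}}\Big\},
\qquad
Q_t(a)=\frac{N_t(a)^2}{M_t(a)} .
\end{equation}
Finally, let $B_t=\max\{1,r_1,\dots,r_{t-1}\}$.

\begin{algorithm}[ht]
\caption{The Geometric-Mean Rule}\label{alg:gm}
\begin{algorithmic}[1]
\REQUIRE Finite arm set $A_0$ of size $K$, horizon $T$, parameter $H\ge1$
\STATE Pull each arm of $A_0$ once
\FOR{$t=K+1,\dots,T$}
\STATE $\Gamma_t\gets\{a\in A_0:\ U_t(a)\ge\theta_t\ \text{ and }\ 4Q_t(a)\le\min\{N_t(g_t),H\}\}$
\IF{$\Gamma_t\neq\emptyset$ and $N_t(g_t)\ge B_t^2$}
\STATE Sponsored round: pull $a_t\in\arg\min_{a\in\Gamma_t}Q_t(a)$ and pay $\theta_t-\hm_t(a_t)$
\ELSE
\STATE Organic round: pull $a_t=g_t$ and pay nothing
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The first test in line 3 is the usual optimism, computed from organic reports alone. The second test is the new ingredient. It can be written as
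\[
N_t(a)\le\tfrac12\sqrt{M_t(a)\cdot\min\{N_t(g_t),H\}} ,
\]
so an arm earns further sponsorship by spending time at the top of the ratings. The condition $N_t(g_t)\ge B_t^2$ in line 4 always holds when $B=1$.

\begin{theorem}\label{thm:finite}
Let $A=A_0$ consist of $K$ arms. Under Assumption~\ref{as:drift}, Algorithm~\ref{alg:gm} satisfies
\[
\E[\Reg_T]=O\Big(\big(K\sqrt H+T/\sqrt H\big)\log^{3/2}T+KB^2\log T\Big),\qquad
\E[\Comp_T]=O\big(K\sqrt H\log^{3/2}T\big),
\]
with absolute constants. In particular, if $B=1$ and $H=T/K\ge1$, both are $O(\sqrt{KT}\log^{3/2}T)$.
\end{theorem}

The geometric mean balances two costs, which we describe informally and without logarithms. An arm with gap $\Delta$ fails the first test after $1/\Delta^2$ organic pulls. The second test therefore limits it to $\sqrt H/\Delta$ sponsored pulls, which cost $\sqrt H$ whatever the gap.

The other cost is that the best arm may lose its sponsorship. Its accumulated noise cannot rise much above $\sqrt M$ during sponsored pulls, because it would then become the leader. A mean-zero martingale bounded above by $\sqrt M$ has a negative part of expectation at most $\sqrt M$, however long it runs. The rating of the best arm thus falls short by $\sqrt M/N=1/\sqrt Q$ on average. This is $1/\sqrt H$ when its allowance is exhausted.

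\begin{theorem}\label{thm:lip}
Let $A$ have covering dimension $d$, and let $T\ge L^d$. Run Algorithm~\ref{alg:gm} on a $\psi$-mesh with $\psi=(L^2T)^{-1/(d+2)}$ and $H=(L\psi)^{-2}$. Under Assumption~\ref{as:drift} with $B=1$,
\[
\E[\Reg_T]=O\Big(L^{\frac d{d+2}}T^{\frac{d+1}{d+2}}\log^{3/2}T\Big),\qquad
\E[\Comp_T]=O\Big(L^{\frac d{d+2}}T^{\frac{d+1}{d+2}}\log^{3/2}T\Big).
\]
The constants depend only on $\lambda$. For general $B$, the only change is an additional regret term $O(B^2(L^2T)^{d/(d+2)}\log T)$.
\end{theorem}

The regret bound proved in \cite{source} carries a factor $(1+\ell)^{2/(d+2)}$ after tuning. In Theorem~\ref{thm:lip}, $\ell$ is absent if reports are truncated. Otherwise it enters only through a term of lower order in $T$.

\medskip\noindent\textbf{Contextual Information.} Partition $X$ into cells of diameter at most $\psi$. In each cell, run a separate copy of Algorithm~\ref{alg:gm} on a $\psi$-mesh of $A$. Rewards within a cell need not be identically distributed, and our analysis allows for this.

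\begin{theorem}\label{thm:ctx}
With $d=d_a+d_x$, $T\ge L^d$, and $\psi,H$ as above, this algorithm satisfies all the bounds of Theorem~\ref{thm:lip}. The constants depend only on the covering constants of $A$ and $X$.
\end{theorem}

\section{A Worked Example}
Take two arms with constant rewards $1/2$ and $0$, and let $\ell\ge1$. Reports on arm 1 are honest. Reports on arm 2 have the $\ell$-Lipschitz drift $\gamma(\kappa)=\min\{\ell\kappa,\frac12-\frac1{2\ell}\}$. Arm 2 is then always rated $\frac12-\frac1{2\ell}$, and all reports lie in $[0,1]$.

The UCB rule of \cite{liu,source} pulls arm 1 only when
\[
\sqrt{2\log t}\,\big(N_t(2)^{-1/2}-N_t(1)^{-1/2}\big)\le\frac1{2\ell}.
\]
Either arm 2 is pulled at least $T/2$ times, or this inequality at the last pull of arm 1 gives $N_t(2)=\Omega(\min\{\ell^2,T\})$. The regret is therefore linear once $\ell\ge\sqrt T$. Under Algorithm~\ref{alg:gm} with $H=T/2$, arm 2 is never pulled organically. Hence $M_t(2)=1$, and arm 2 is pulled at most $1+\sqrt{T/8}$ times for every $\ell$.

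\section{Lower Bounds and Adaptiveness}
Honest reporting satisfies Assumption~\ref{as:drift}, so the classical regret lower bounds apply. They are $\Omega(\sqrt{KT})$ for $K$ arms \cite{auer} and $\Omega(T^{(d+1)/(d+2)})$ on $[0,1]^d$ \cite{kleinberg,bsy}. The regret rates of Theorems~\ref{thm:finite} and~\ref{thm:lip} are therefore optimal up to $\log^{3/2}T$.

We next consider favorable instances. In this section $B=1$, and the metric is scaled so that $L=1$. A set is $\eps$-\emph{separated} if its pairwise distances exceed $\eps$. An instance has zooming dimension at most $d_z$, with constant $c_z$, if for all $\eps\in(0,1]$ every $\eps$-separated subset of $\{a:\Delta(a)\le16\eps\}$ has at most $c_z\eps^{-d_z}$ points. As in \cite{blin}, this version of the definition also counts optimal arms.

The adversary can make every region look nearly optimal. Algorithm~\ref{alg:zoom} therefore refines a region only on the evidence of unpaid reports. It obtains these reports by trying several new arms in the region. If the region is good, noise carries some of them to the top of the ratings. The algorithm stops when the $T$ rounds are used up.

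\begin{algorithm}[ht]
\caption{Zooming with Unpaid Reports}\label{alg:zoom}
\begin{algorithmic}[1]
\REQUIRE Metric space $(A,\Phi)$, horizon $T$, noise level $\sigma\in(0,1/2]$
\STATE $V_0\gets A$
\FOR{phases $j=0,1,2,\dots$}
\STATE $\eps_j\gets2^{-j}\sigma^2/200$, \ $n_j\gets\lfloor\sigma^2/(72\eps_j^2)\rfloor$, \ $H_j\gets\lceil16W^2/\eps_j^2\rceil$, \ $k_j\gets\lceil8H_j/n_j\rceil$
\STATE Choose a maximal $\eps_j$-separated set of \emph{centers} $Y_j\subseteq V_j$
\FOR{each $y\in Y_j$, repeated $k_j$ times}
\STATE \emph{Wait:} while there is a leader and $N_t(g_t)<H_j$, pull $g_t$
\STATE \emph{Trial:} choose an unlisted arm within $\eps_j$ of $y$ and pull it $2n_j$ times, paying as needed
\ENDFOR
\STATE Call $y$ \emph{verified} if its trials contain at least $H_j$ unpaid rounds, and let $v(y)$ be the average report in the first $H_j$ of them
\STATE $V_{j+1}\gets$ union of the closed $\eps_j$-balls around verified $y$ with $v(y)\ge\max_{y'}v(y')-3\eps_j$ \ (if no center is verified, $V_{j+1}\gets V_j$)
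\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:zoom}
Let $A$ be compact with no isolated points, and let every reward distribution have variance at least $\sigma^2$. Under Assumption~\ref{as:drift} with $B=1$, Algorithm~\ref{alg:zoom} satisfies
\[
\Reg_T+\Comp_T=O\Big(T^{\frac{d_z+1}{d_z+2}}\log^2T\Big)
\]
with probability at least $1-5T^{-3}$, and hence in expectation. The constant depends only on $\sigma$, $c_z$, and the largest size of a $\sigma^2/200$-separated subset of $A$. The algorithm uses neither $d_z$ nor $c_z$.
\end{theorem}

The noise condition holds, for example, for Bernoulli rewards with means bounded away from $0$ and $1$. Our last theorem gives the limits of these results.

\begin{theorem}\label{thm:lower}
The following hold for every algorithm, possibly randomized, with all reports in $[0,1]$.
\begin{enumerate}
\item[(a)] Let there be two arms, and let $1\le n\le T/2$ be an integer. Either some instance with gap $1/2$ has $\Prob(\Reg_T\ge n/2)\ge1/4$, or some instance without drift has
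\[
\Prob\Big(\Reg_T\ge\frac{T}{64\sqrt n}\Big)\ge\frac1{64\sqrt n}.
\]
\item[(b)] Let $A=[0,1]^d$ with the sup norm, let $T$ be large in terms of $d$, and allow rewards of arbitrarily small variance. On some instance with $d_z=0$ and $c_z\le2\cdot33^d$, the regret is $\Omega(T^{(d+1)/(d+2)})$ with probability at least $\frac14T^{-d/(d+2)}$. The probability is at least $\frac14$ if the algorithm's first pull is deterministic.
\item[(c)] If paid reports may also be lowered, some two-armed instance has $\E[\Reg_T]\ge T/8$.
\end{enumerate}
\end{theorem}

Taking $n\approx T^{2/3}$ in (a) shows that Theorem~\ref{thm:finite} cannot hold with probability $1-1/T$. Taking expectations in (a) gives regret at least $n/8$ or at least $T/(4096n)$. Thus an algorithm with worst-case regret $\tilde O(\sqrt T)$ must pay $\tilde\Omega(\sqrt T)$ even on an instance with constant gap. Part (b) shows that Theorem~\ref{thm:zoom} fails without the noise condition. Part (c) shows that arbitrary drift can be tolerated only in the upward direction.

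\section{Conclusion}
The minimax rates of incentivized exploration survive arbitrary inflation of paid reports. It suffices that unpaid agents are honest and that paid agents do not understate their rewards. With finitely many arms, inflation does rule out high-probability guarantees at these rates, and it makes them incompatible with logarithmic regret on easy instances. On continuous spaces with noisy rewards, the zooming rate is attainable with high probability. We leave open whether the factor $\log^{3/2}T$ can be removed, and whether a randomized algorithm can attain the zooming rate in expectation without a noise condition.

\appendix
\section{Background and Notation}
\subsection{Summary of Notation}
\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$\rho_t,\ r_t,\ \kappa_t$ & Reward, report and payment in round $t$\\
$\hm_t(a),\ g_t,\ \theta_t$ & Rating of $a$, leader and top rating before round $t$\\
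$N_t(a),\ M_t(a)$ & Number of pulls; one plus the number of organic pulls\\
$U_t(a),\ Q_t(a)$ & The indices in \eqref{eq:indices}\\
$B_t,\ W$ & $\max\{1,r_1,\dots,r_{t-1}\}$ and $\sqrt{3\log T}$\\
$\F_{t-1}$ & Everything determined before $\rho_t$ is drawn, including $a_t$\\
$e_t$ & The noise $\rho_t-\E[\rho_t\mid\F_{t-1}]$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Technical Lemmas}
A random set of rounds is \emph{predictable} if membership of $t$ is $\F_{t-1}$-measurable. A \emph{block} of the set is a run of consecutive elements of it.

\begin{lemma}[Concentration on blocks]\label{lem:blocks}
Fix a predictable subset of $\{1,\dots,T\}$. With probability at least $1-2T^{-4}$, every block $I$ of it satisfies $|\sum_{t\in I}e_t|\le W\sqrt{|I|}$.
\end{lemma}
\begin{proof}
The noises along the set, padded with zeros, are martingale differences. Conditionally on the past, each lies in an interval of length $1$. For a given starting position and length, the Azuma--Hoeffding inequality bounds the failure probability by $2e^{-2W^2}=2T^{-6}$. There are at most $T^2$ choices.
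\end{proof}

\begin{lemma}[Berry--Esseen, see \cite{shevtsova}]\label{lem:be}
Let $S_k$ be a sum of $k$ i.i.d.\ centered variables in $[-1,1]$ with variance $s^2>0$, and let $G$ be standard normal. Then $|\Prob(S_k\ge xs\sqrt k)-\Prob(G\ge x)|\le1/(s\sqrt k)$ for all $x$.
\end{lemma}
This form uses that the Berry--Esseen constant is below $1$ and that the third absolute moment is at most $s^2$.

\begin{lemma}[Ballot theorem \cite{feller}]\label{lem:ballot}
For a walk with i.i.d.\ steps in $\{-1,1\}$, we have $\Prob(S_1<0,\dots,S_n<0\mid S_n)=S_n^-/n$, where $x^-=\max\{-x,0\}$.
\end{lemma}

We also use two counting bounds. In a run of $T'\le T$ rounds on $K$ arms, summing over all pulls other than first pulls,
\begin{equation}\label{eq:count}
\sum_t\frac1{N_t(a_t)}\le K(1+\log T),\qquad \sum_t\frac1{\sqrt{N_t(a_t)}}\le2\sqrt{KT'} .
\end{equation}
Both follow by summing arm by arm, with the Cauchy--Schwarz inequality for the second.

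\section{Proofs}
\subsection{Analysis of Theorem~\ref{thm:finite} (The Geometric-Mean Rule)}
We prove a more general statement that also covers contexts. Theorem~\ref{thm:finite} is the case $T'=T$ and $\eta=0$.

\begin{proposition}\label{prop:main}
Run Algorithm~\ref{alg:gm} under Assumption~\ref{as:drift} for a fixed number $T'\le T$ of rounds. Suppose that there are numbers $\mu(a)\in[0,1]$ and $0\le\eta\le H^{-1/2}$ such that $\mu(a_t)\le\E[\rho_t\mid\F_{t-1}]\le\mu(a_t)+\eta$ for all $t$. Let $\mu^*=\mu(a^*)=\max_{a\in A_0}\mu(a)$. Then
\begin{align*}
\E\sum_{t\le T'}(\mu^*-\mu(a_t))&=O\Big(\big(K\sqrt H+T'/\sqrt H\big)\log^{3/2}T+KB^2\log T\Big),\\
\E\sum_{t\le T'}\kappa_t&=O\big(K\sqrt H\log^{3/2}T\big).
\end{align*}
\end{proposition}

\begin{proof}
In a sponsored round, $\kappa_t\le\theta_t\le U_t(a_t)\le1$. So every round contributes at most $1$ to each sum, and we may assume $K<T'$.

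Let $\clean$ be the event that the conclusion of Lemma~\ref{lem:blocks} holds for the pulls of each arm and for the organic pulls of each arm. Then $\Prob(\clean^c)\le4T^{-3}$. The event $\clean^c$ and the first $K$ rounds together contribute at most $K+1$ to each expectation. Below, $t>K$, and all pathwise estimates are on $\clean$ unless stated otherwise.

A first pull is not organic, so $M_t(a)\le N_t(a)\le Q_t(a)$. Organic reports are honest, so
\begin{equation}\label{eq:U}
\mu(a)\le U_t(a)\le\mu(a)+\eta+3W/\sqrt{M_t(a)} .
\end{equation}

\medskip\noindent\textbf{Step 1: Ratings cannot rise far above $\mu^*$.}
Fix an arm $a$, and let $s<t$ be its last pull that was not organic. The reports on $a$ before round $s$ average at most $\theta_s$. The report $r_s$ is at most $B_t$. The later reports are honest and form a block. Hence, for every $z\ge\mu(a)+\eta$,
\begin{equation}\label{eq:reset}
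N_t(a)(\hm_t(a)-z)\le N_s(a)(\theta_s-z)+B_t+W\sqrt{N_t(a)} ,
\end{equation}
where the first term on the right is zero if $s$ is the first pull of $a$. We claim that
\begin{align}
N_t(a)(\hm_t(a)-\mu^*-\eta)&\le3W\sqrt{N_t(a)}+B_t &&\text{for every arm } a,\label{eq:cap}\\
\theta_t&\le\mu^*+\eta+4W/\sqrt{N_t(g_t)} &&\text{if round $t$ is sponsored.}\label{eq:level}
\end{align}
We use induction on $t$. If $a$ is sponsored in round $s<t$, then $4N_s(a)\le N_s(g_s)$. So \eqref{eq:level} at time $s$ gives $N_s(a)(\theta_s-\mu^*-\eta)\le2W\sqrt{N_s(a)}$. Thus \eqref{eq:reset} with $z=\mu^*+\eta$ gives \eqref{eq:cap} at time $t$. If round $t$ is sponsored, then $B_t\le\sqrt{N_t(g_t)}$, and \eqref{eq:cap} for $a=g_t$ gives \eqref{eq:level}.

\medskip\noindent\textbf{Step 2: The pulled arm is not far below the top rating.}
If $a$ is sponsored in round $s$, the two tests in line 3 and \eqref{eq:U} give
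\begin{equation}\label{eq:spons}
N_s(a)(\theta_s-\mu(a)-\eta)\le3W\sqrt{Q_s(a)}\le\tfrac32W\sqrt H .
\end{equation}
If round $t$ is organic, then $\theta_t=\hm_t(a_t)$, and we insert \eqref{eq:spons} into \eqref{eq:reset} with $a=a_t$ and $z=\mu(a_t)+\eta$. In both kinds of round we obtain
\[
\theta_t-\mu(a_t)\le\eta+\frac{\frac32W\sqrt H+B}{N_t(a_t)}+\frac W{\sqrt{N_t(a_t)}} .
\]
By \eqref{eq:count},
\begin{equation}\label{eq:part1}
\sum_{t=K+1}^{T'}(\theta_t-\mu(a_t))\le\frac{T'}{\sqrt H}+K\big(\tfrac32W\sqrt H+B\big)(1+\log T)+2W\sqrt{KT'} .
\end{equation}

\medskip\noindent\textbf{Step 3: A martingale controls the rating of the best arm.}
We construct a martingale $(Z_t)$ that is nonnegative on the whole probability space, has $Z_0=O(\log^{3/2}T)$, and on $\clean$ satisfies
\begin{equation}\label{eq:key}
\mu^*-\hm_t(a^*)\le Z_{t-1}/\sqrt{Q_t(a^*)} .
\end{equation}
Let $P_t$ be the sum of $e_s$ over the pulls $s\le t$ of $a^*$ that are not organic. This is a martingale with $P_0=0$ and increments in $[-1,1]$. Every report on $a^*$ satisfies $r_s\ge\rho_s\ge\mu^*+e_s$. Bounding the organic noise on $\clean$ gives
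\begin{equation}\label{eq:P}
N_t(a^*)(\hm_t(a^*)-\mu^*)\ge P_{t-1}-W\sqrt{M_t(a^*)} .
\end{equation}
Suppose that $a^*$ is sponsored in round $s$, and write $n=N_s(a^*)$ and $m=M_s(a^*)$. Line 3 gives $n\le\frac12\sqrt{m\min\{N_s(g_s),H\}}$. By \eqref{eq:P}, the inequality $\hm_s(a^*)\le\theta_s$, and \eqref{eq:level},
\[
P_{s-1}\le W\sqrt m+n\eta+\frac{4Wn}{\sqrt{N_s(g_s)}}\le\big(3W+\tfrac12\big)\sqrt m .
\]
Hence $P_s<5W\sqrt m$. After the first pull of $a^*$ we have $P\le1$. From then on $P$ changes only when $a^*$ is sponsored, and $M_t(a^*)$ is non-decreasing. Therefore
\begin{equation}\label{eq:barrier}
P_u<5W\sqrt{M_t(a^*)}\qquad\text{for all }u<t .
\end{equation}

For $i=0,\dots,\lceil\log_4T\rceil$, let $\tau_i$ be the first time $u$ with $P_u\ge5W2^i$. Define
\[
Z_t=W+\sum_{i=0}^{\lceil\log_4T\rceil}2^{1-i}\big(6W2^i-P_{t\wedge\tau_i}\big).
\]
The overshoot at $\tau_i$ is at most $1$. So every summand is a nonnegative martingale, whether or not $\clean$ holds, and $Z_0=W(13+12\lceil\log_4T\rceil)$.

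Given $t$, take the least $i\ge0$ with $2^i\ge\sqrt{M_t(a^*)}$. On $\clean$, \eqref{eq:barrier} gives $\tau_i>t-1$. Keeping only the $i$th summand,
\[
-P_{t-1}\le2^{i-1}(Z_{t-1}-W)\le\sqrt{M_t(a^*)}\,(Z_{t-1}-W).
\]
Together with \eqref{eq:P}, this proves \eqref{eq:key}.

\medskip\noindent\textbf{Step 4: The top rating is close to $\mu^*$ on average.}
A round with $N_t(g_t)<B_t^2$ is an organic pull of an arm that has fewer than $B^2$ pulls. There are at most $KB^2$ such rounds, and $\mu^*-\theta_t\le1$ in each. In every other round we claim that
\begin{equation}\label{eq:ct}
\mu^*-\theta_t\le c_tZ_{t-1},\qquad\text{where } c_t=\frac2{\sqrt{\min\{N_t(a_t),H\}}} .
\end{equation}
This is clear if $\theta_t\ge\mu^*$. Otherwise $a^*$ passes the first test in line 3, by \eqref{eq:U}, and there are three cases.
\begin{itemize}
\item The round is organic. Then $\Gamma_t$ is empty and $a_t=g_t$, so $4Q_t(a^*)>\min\{N_t(a_t),H\}$.
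\item The round is sponsored and $a^*\in\Gamma_t$. Then $Q_t(a^*)\ge Q_t(a_t)\ge N_t(a_t)$.
\item The round is sponsored and $a^*\notin\Gamma_t$. Then $4Q_t(a^*)>\min\{N_t(g_t),H\}\ge4Q_t(a_t)\ge4N_t(a_t)$.
\end{itemize}
In each case $Q_t(a^*)^{-1/2}\le c_t$. Since $\theta_t\ge\hm_t(a^*)$, \eqref{eq:key} gives \eqref{eq:ct}.

The weight $c_t$ is $\F_{t-1}$-measurable, so $\E[c_tZ_{t-1}]=\E[c_tZ_{T'}]$. By \eqref{eq:count}, $\sum_tc_t\le4\sqrt{KT'}+2T'/\sqrt H$ on every sample path. Since $Z\ge0$ everywhere,
\begin{equation}\label{eq:part2}
\E\Big[\mathbf 1_{\clean}\sum_{t=K+1}^{T'}(\mu^*-\theta_t)\Big]
\le KB^2+\E\Big[Z_{T'}\sum_tc_t\Big]
\le KB^2+Z_0\Big(4\sqrt{KT'}+\frac{2T'}{\sqrt H}\Big).
\end{equation}
Adding \eqref{eq:part1} and \eqref{eq:part2}, and using $2\sqrt{KT'}\le K\sqrt H+T'/\sqrt H$, proves the regret bound.

\medskip\noindent\textbf{Step 5: Compensation.}
In a sponsored round, $n=N_t(a_t)\le H/4$. Reports are at least rewards, so $\hm_t(a_t)\ge\mu(a_t)-W/\sqrt n$. By \eqref{eq:spons},
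\[
\kappa_t\le\eta+\frac{3W\sqrt H}{2n}+\frac W{\sqrt n}\le\frac{3W\sqrt H}n .
\]
By \eqref{eq:count}, these payments sum to at most $3KW\sqrt H(1+\log T)$.
\end{proof}

\subsection{Analysis of Theorems~\ref{thm:lip} and~\ref{thm:ctx} (Uniform Discretization)}
The conditions $L\ge1$ and $T\ge L^d$ give $\psi\le1$ and $H\ge1$. The parameters satisfy
\begin{equation}\label{eq:balance}
\psi^{-d}\sqrt H=T/\sqrt H=TL\psi=L^{\frac d{d+2}}T^{\frac{d+1}{d+2}} .
\end{equation}
The best arm of the mesh has gap at most $L\psi$, and $K\le\lambda\psi^{-d}$. Theorem~\ref{thm:lip} now follows from Theorem~\ref{thm:finite} and \eqref{eq:balance}.

For Theorem~\ref{thm:ctx}, fix a context cell $X_i$. It is visited in a deterministic set of $T_i$ rounds. Put $\mu_i(a)=\inf_{x\in X_i}\nu(a,x)$. The copy of the algorithm in this cell satisfies the hypothesis of Proposition~\ref{prop:main} with $\mu=\mu_i$, $T'=T_i$ and $\eta=L\psi=H^{-1/2}$. For $x_t\in X_i$,
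\[
\sup_{a\in A}\nu(a,x_t)-\nu(a_t,x_t)\le2L\psi+\max_{a\in A_0}\mu_i(a)-\mu_i(a_t).
\]
Sum the bounds of Proposition~\ref{prop:main} over the cells. There are $O(\psi^{-d})$ pairs of a cell and a mesh arm, and $\sum_iT_i=T$. The result follows from \eqref{eq:balance}.\qed

\subsection{Analysis of Theorem~\ref{thm:zoom} (Adaptive Discretization)}
Since $\sigma\le1/2$ and $\eps_j\le\sigma^2/200$, the parameters satisfy
\begin{equation}\label{eq:params}
n_j\ge\frac{400}{\sigma^2},\qquad
\frac{\sigma^2}{144\eps_j^2}\le n_j\le\frac{\sigma^2}{72\eps_j^2},\qquad
H_j\ge8n_j,\qquad
128\log T\le k_j=O\Big(\frac{W^2}{\sigma^2}\Big).
\end{equation}
By compactness, each $Y_j$ is finite and there is an optimal arm $a^*$. Every ball is infinite, so line 7 can always be carried out.

\medskip\noindent\textbf{Step 1: The clean event.}
For a trial in phase $j$, let $S_k$ be the sum of the noises in its first $k$ pulls. Let $J$ count the integers $k\in[n_j,2n_j)$ with $S_k\ge3\eps_jk$. Given the past and the trial arm, these noises are i.i.d.\ with some variance $s^2\ge\sigma^2$. For such $k$, \eqref{eq:params} gives $3\eps_j\sqrt k/s\le1/2$ and $s\sqrt k\ge20$. By Lemma~\ref{lem:be}, the conditional probability that $S_k\ge3\eps_jk$ is at least
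\[
\Prob(G\ge1/2)-1/20\ge1/4 .
\]
Thus $J/n_j\in[0,1]$ has conditional mean at least $1/4$. By the Azuma--Hoeffding inequality, the $k_j$ trials of a center satisfy
\begin{equation}\label{eq:J}
\textstyle\sum J\ge n_jk_j/8\ge H_j
\end{equation}
except with probability $e^{-k_j/32}\le T^{-4}$. To define these trials in all cases, we continue the run past round $T$ with honest reports.

Let $\clean$ be the event that \eqref{eq:J} holds for the first $T$ centers, and that the conclusion of Lemma~\ref{lem:blocks} holds for the following sets, for each $i\le T$: the pulls of the $i$th listed arm, and the unpaid trial rounds of the $i$th center. These sets are predictable, so $\Prob(\clean)\ge1-5T^{-3}$. We work on $\clean$ from now on.

\medskip\noindent\textbf{Step 2: Ratings.}
We claim that every listed arm satisfies
\begin{equation}\label{eq:cap2}
\hm_t(a)\le\mu^*+4W/\sqrt{N_t(a)} .
\end{equation}
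When a trial of phase $j$ begins, the leader, if there is one, has at least $H_j$ pulls. So if \eqref{eq:cap2} holds at that time, then throughout the trial
\begin{equation}\label{eq:others}
\text{every arm other than the trial arm is rated at most }\ \mu^*+4W/\sqrt{H_j}\le\mu^*+\eps_j .
\end{equation}
We prove \eqref{eq:cap2} by induction on $t$. Let $s<t$ be the last paid pull of $a$, and let $j$ be its phase. If $s$ is not the first pull of $a$, then another arm leads in round $s$, and $4N_s(a)\le8n_j\le H_j$. So \eqref{eq:others} gives $N_s(a)(\theta_s-\mu^*)\le2W\sqrt{N_s(a)}$. Splitting the reports at $s$ as in \eqref{eq:reset}, we get in either case
\[
N_t(a)(\hm_t(a)-\mu^*)\le2W\sqrt{N_s(a)}+1+W\sqrt{N_t(a)}\le4W\sqrt{N_t(a)} .
\]

\medskip\noindent\textbf{Step 3: Elimination.}
Suppose that $a^*\in V_j$ and that phase $j$ is completed. By maximality, some $y_j^*\in Y_j$ lies within $\eps_j$ of $a^*$. Its trial arms have gap at most $2\eps_j$. If $S_k\ge3\eps_jk$ in one of these trials, the arm is rated at least $\mu^*+\eps_j$ after $k$ pulls. By \eqref{eq:others}, its next pull is unpaid. Hence \eqref{eq:J} shows that $y_j^*$ is verified.

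Unpaid reports are honest, and $W/\sqrt{H_j}\le\eps_j/4$. Therefore, for every verified $y$,
\[
v(y_j^*)\ge\mu^*-\tfrac94\eps_j,\qquad
v(y)\le\min\big\{\mu^*+\tfrac14\eps_j,\ \mu(y)+\tfrac54\eps_j\big\}.
\]
It follows that $y_j^*$ is retained in line 10, so $a^*\in V_{j+1}$. It also follows that every retained center has gap at most $\frac{13}2\eps_j$. Every point of $V_{j+1}$ then has gap at most $\frac{15}2\eps_j=15\eps_{j+1}$. By induction, in every phase $j\ge1$ that is reached,
\begin{equation}\label{eq:zoom}
|Y_j|\le c_z\eps_j^{-d_z},\qquad\text{and every arm listed in phase $j$ has }\Delta\le16\eps_j .
\end{equation}

\medskip\noindent\textbf{Step 4: The cost of one round.}
Set aside the first $H_0$ pulls of each arm listed in phase $0$. These include all rounds of phase $0$, and their number is at most $k_0|Y_0|H_0=O(\sigma^{-6}|Y_0|\log^2T)$. Also set aside all first pulls. Consider a remaining round $t$, in phase $j\ge1$. Let $a=a_t$ have been listed in phase $i$, and put $N=N_t(a)$. We show that
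\begin{equation}\label{eq:round}
\Delta(a)+\kappa_t=O\big(W^2/(\sigma\sqrt N)\big).
\end{equation}

Suppose first that $N<4n_i$. Then $i\ge1$, because $H_0\ge8n_0$. By \eqref{eq:params}, $\eps_i\le1/(8\sqrt N)$, so \eqref{eq:zoom} gives $\Delta(a)\le2/\sqrt N$. If the round is paid, it belongs to the trial of $a$. Then \eqref{eq:others} gives $\kappa_t\le\eps_i+\Delta(a)+W/\sqrt N$. This proves \eqref{eq:round}.

Suppose next that $N\ge4n_i$. The round is then a waiting round, so $\kappa_t=0$ and $\theta_t=\hm_t(a)$. Apply \eqref{eq:cap2} at the end of the trial of $a$. All later reports on $a$ are honest, so
\[
N(\theta_t-\mu(a))\le2n_i\Delta(a)+4W\sqrt{2n_i}+W\sqrt N\le\tfrac12N\Delta(a)+4W\sqrt N .
\]
A trial arm of $y_{j-1}^*$ has at least $2n_{j-1}$ pulls and gap at most $2\eps_{j-1}$. Its rating is a lower bound on $\theta_t$, so
\[
\mu^*-\theta_t\le2\eps_{j-1}+\frac W{\sqrt{2n_{j-1}}}\le\frac{20W\eps_j}\sigma\le\frac{80W^2}{\sigma\sqrt N}.
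\]
The last step uses $N<H_j$, which gives $\eps_j\le4W/\sqrt N$. Combining the two displays yields $\frac12\Delta(a)\le(4W+80W^2/\sigma)/\sqrt N$. This proves \eqref{eq:round}.

\medskip\noindent\textbf{Step 5: Summation.}
Let $K$ be the number of arms listed by round $T$. Since $n_j\ge4^j$, there are $O(\log T)$ phases. Phase $j\ge1$ lists at most
\[
\min\big\{k_jc_z\eps_j^{-d_z},\ 1+T/(2n_j)\big\}
\]
arms. Use the first bound if $\eps_j\ge T^{-1/(d_z+2)}$ and the second otherwise. By \eqref{eq:params},
\[
K=O\big(\sigma^{-2}(c_z+|Y_0|)\,T^{d_z/(d_z+2)}\log^2T\big).
\]
Each round set aside contributes at most $2$, and $K\le\sqrt{KT}$. Hence \eqref{eq:round} and \eqref{eq:count} give
\[
\Reg_T+\Comp_T=O\big(\sigma^{-6}|Y_0|\log^2T+\sigma^{-1}W^2\sqrt{KT}\big).
\]
Substituting the bound on $K$ proves the theorem.\qed

\subsection{Analysis of Theorem~\ref{thm:lower} (Lower Bounds)}
\noindent\textbf{Part (a).} Label the arms so that the event $F$ that arm 1 is pulled first has probability at least $1/2$. In both instances below, arm 1 has constant reward $1/2$ and honest reports.

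In instance I, arm 2 has Bernoulli rewards with mean $\frac12+\eps$, where $\eps=1/(32\sqrt n)$, and there is no drift. Draw its rewards in advance, and let $S_k$ be the sum of $2\rho-1$ over the first $k$ of them. Let $D$ be the event that $S_1,\dots,S_n$ are all negative.

We first bound $\Prob(D)$. Put $Y=S_n-\E S_n$ and $v=\E Y^2=n(1-4\eps^2)\ge3n/4$. The centered steps are bounded by $2$, so $\E Y^4\le3v^2+4v\le9v^2$. H\"older's inequality gives $\E|Y|\ge v^{3/2}/(\E Y^4)^{1/2}\ge\sqrt n/4$. By Lemma~\ref{lem:ballot},
\[
\Prob(D)=\frac{\E S_n^-}n\ge\frac{\frac12\E|Y|-2\eps n}n\ge\frac1{16\sqrt n}.
\]

In instance II, arm 2 has constant reward $0$. Outside $F$ the adversary is honest. On $F$, it draws the first $n$ reports on arm 2 from the law of instance I conditioned on $D$, and reports $0$ afterwards. Arm 2 is then always rated below $1/2$. All its pulls are paid, so Assumption~\ref{as:drift} holds.

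Let $N$ be the total number of pulls of arm 2. If $\Prob_{\mathrm{II}}(F,\,N\ge n)\ge1/4$, the first alternative holds. Otherwise $\Prob_{\mathrm{II}}(F,\,N<n)\ge1/4$. This event depends only on the algorithm's randomness and the first $n$ reports on arm 2. Hence
\[
\Prob_{\mathrm I}(F,\,N<n)\ge\Prob(D)\,\Prob_{\mathrm{II}}(F,\,N<n)\ge\frac1{64\sqrt n}.
\]
On this event, the regret in instance I is at least $\eps T/2=T/(64\sqrt n)$.

\medskip\noindent\textbf{Part (b).} Let $\eps=T^{-1/(d+2)}\le1/24$ and $\beta=\frac12-2\eps$. Choose $x_0\in A$ so that the event $F=\{\|a_1-x_0\|\le\eps\}$ has probability $p\ge\eps^d$. If the first pull is deterministic, choose $x_0=a_1$, so that $p=1$. Choose $q=\Theta(\eps^{-d})$ points $y\in A$, each at distance at least $1/4$ from $x_0$, such that the sets $D_y=\{a:\|a-y\|<3\eps\}$ are disjoint. Define
\[
f(a)=\max\{0,\tfrac12-\|a-x_0\|\},\qquad f_y(a)=\max\{f(a),\tfrac12+\eps-\|a-y\|\}.
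\]
These functions are $1$-Lipschitz. For $r<1/32$, their $16r$-optimal arms lie in at most two balls of radius $16r$. For $r\ge1/32$, an $r$-separated subset of the cube has at most $33^d$ points. So $d_z=0$ and $c_z\le2\cdot33^d$.

In instance $f$, rewards are deterministic. In instance $f_y$, they are deterministic outside $D_y$. Inside $D_y$ we have $\beta<f_y\le\beta+3\eps$, and the reward is $1$ with probability $(f_y(a)-\beta)/(1-\beta)\le6\eps$ and $\beta$ otherwise. In all instances, every paid report is $\max\{\rho_t,\beta\}$.

On $F$, the first arm is always rated at least $\frac12-\eps>\beta$. So an arm whose rewards have all been at most $\beta$ has only paid pulls, and all its reports equal $\beta$. Outside $D_y$, the functions $f$ and $f_y$ are equal or are both at most $\beta$. Inside $D_y$, we have $f\le3/8<\beta$. Hence on $F$ the runs under $f$ and $f_y$ can be coupled to agree until a pull in $D_y$ has reward $1$. Given the run under $f$, this happens with probability at most $6\eps n_y$, where $n_y$ counts that run's pulls in $D_y$.

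Put $m=q/(24\eps)=\Theta(\eps T)$. If $\Prob(\sum_yn_y>m\mid F)\ge1/2$, then the regret under $f$ is at least $m/8$ with probability at least $p/2$. Otherwise we average over $y$. For some $y$, the conditional probability given $F$ that $\sum_{y'}n_{y'}\le m$ and the two runs agree is at least
\[
\tfrac12\,(1-6\eps m/q)\ge\tfrac14 .
\]
Under $f_y$, every arm outside $D_y$ has gap at least $\eps$. So with probability at least $p/4$ the regret under $f_y$ is at least $\eps(T-m)$. For large $T$, both $m/8$ and $\eps(T-m)$ are $\Omega(T^{(d+1)/(d+2)})$.

\medskip\noindent\textbf{Part (c).} Take arm 1 and the event $F$ as in (a). Let arm 2 have constant reward $0$ in one instance and $1$ in the other, and let all its paid reports be $0$. On $F$, every pull of arm 2 is paid, so the two runs are identical. Their regrets then sum to $T/2$. Since $\Prob(F)\ge1/2$, one of the two instances has expected regret at least $T/8$.\qed

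\end{document}
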